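\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P}/\mathrm{poly}}
\newcommand{\Dseq}{\Delta_{\mathrm{seq}}}

\title{On Making Implicit Causal Models Explicit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulation program predicts the results of interventions without listing structural equations. Ibeling and Icard showed that such a program is equivalent to a recursive structural equation model if it respects a temporal order and ignores, run by run, interventions that set variables to their actual values. We determine what remains of this equivalence when the program need only match the interventional distributions of a recursive model up to a small error. Over finitely many binary variables, all such programs of polynomial size can be approximated by models of polynomial size if and only if $\PSPACE\subseteq\Ppoly$. Telling whether a program is close to some model or far from all of them is $\PSPACE$-complete. Over infinitely many variables, a program can be arbitrarily close to a model and yet at the maximum distance from every computable one. For models that follow the listed order of the variables, the oracles that always suffice for approximation are exactly those of PA degree. The lower bounds assume no causal diagram, and hold for programs that write their variables in temporal order. They rest on the observation that an intervention on a confounded variable acts as an oblivious transfer.
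\end{abstract}

\section{Introduction}\label{intro}

An agent who can predict the result of every experiment on a system seems to have understood its causal structure. Such predictions often come from a simulation: a generative program that is told which variables are held fixed and then samples the others. The theory of causation works with a different object, the structural equation model (SEM), which assigns each variable its own mechanism \citep{Pearl2009}. If a simulation gets the experiments right, can we turn it into a structural model?

\citet{II2019} gave a positive answer for a class of programs, even in an open universe with infinitely many variables. They offered their equivalence theorem as evidence that implicit causal models can have the same standing as explicit ones. It has two main hypotheses. The program must be \emph{monotone}, so that influence respects a temporal order. It must also be \emph{functional}: holding a variable at the value it would have taken anyway must change nothing.

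For a probabilistic program, functionality is a condition on each setting of the random bits. Experimental data cannot enforce it, since they constrain only the distribution of the output. A sequence model that receives, along with each value, a flag saying whether that value was observed or imposed has no reason to be functional. What we can ask of it is that its interventional distributions be close to those of some SEM. Our aim is to find out how much of the equivalence survives under this requirement. Throughout, variables are binary, models are recursive with arbitrary hidden confounding, and closeness is measured by total variation under the worst intervention.

Over finitely many variables the cost of an explicit model is polynomial space. From any simulation one can compute in polynomial space an SEM that fits it nearly as well as any SEM does (Thm.~\ref{thm:upper}). Conversely, there are polynomial-time monotone simulations, exponentially close to SEMs, such that any SEM within distance $1/8$ of them can be used to solve a $\PSPACE$-complete problem (Thm.~\ref{thm:hide}). These simulations even have exact polynomial-time likelihoods. It follows that the equivalence holds with polynomial overhead in size if and only if $\PSPACE\subseteq\Ppoly$ (Thm.~\ref{thm:equiv}). It also follows that telling nearly causal simulations from those far from every SEM is $\PSPACE$-complete (Thm.~\ref{thm:recog}).

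In an open universe the equivalence fails without any complexity assumption. For every $\delta>0$ there is a monotone program within $\delta$ of an SEM and at distance $1$ from every computable SEM. Here too we find the exact cost. For models that follow the listed order of the variables, an oracle suffices for approximation in all cases just when it computes a complete consistent extension of Peano arithmetic (Thm.~\ref{thm:open}).

The lower bounds have a common source. Suppose a variable would naturally take the value of a hidden fair coin, and an experimenter sets it to $0$. A later mechanism with access to the coin notices the intervention half of the time. The experimenter cannot tell whether it has noticed, because the intervention erased the natural value. This is a form of the \emph{oblivious transfer} of \citet{Rabin}, from which one can build commitments and zero-knowledge proofs \citep{Kilian}. An SEM that matches our simulations must commit to the answer to a hard question and then prove that answer correct. The simulation is told the whole intervention, so it can open a commitment either way and never needs the answer.

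Thus knowing which variables were intervened on, beyond knowing their values, is a substantial computational resource. The small error allowed to the simulation matters here: with no error there are better upper bounds, as we explain in \S\ref{sec:related2}.

\section{Explicit and Implicit Models}

Fix a finite or infinite list $\chi=(V_1,V_2,\dots)$ of binary variables. When it is finite, $n$ is its length. An \emph{assignment} is a map $x:\chi\to\{0,1\}$, and we write $x_i$ for $x(V_i)$. An \emph{intervention} $\alpha$ is a finite partial assignment, and $V\in\alpha$ means that $\alpha$ fixes $V$. Sums of bits are taken modulo $2$.

\subsection{Structural Equation Models}

\begin{definition}[Structural equation model]
An SEM $M$ consists of a random element $u$, a time map $t:\chi\to\mathbb N$, and measurable functions $f_V(x,u)\in\{0,1\}$ for $V\in\chi$. Each $f_V$ depends on $x$ only through the variables $W$ with $t(W)<t(V)$. The \emph{solution} under $\alpha$ is the unique $x$ extending $\alpha$ with $x(V)=f_V(x,u)$ for all $V\notin\alpha$. Its distribution is $P^M_\alpha$. We call $f_V(x,u)$ the \emph{natural value} of $V$, whether or not $V\in\alpha$. The model is \emph{sequential} if $t(V_i)=i$ for all $i$.
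\end{definition}

All mechanisms may read $u$, so confounding is unrestricted. For finite $\chi$, we say $M$ has \emph{size} $s$ if $u$ is a string of fair bits and a Boolean circuit of size $s$, counting its inputs and outputs, computes all the $f_V$. Any further unobserved variables can be absorbed into this circuit. For infinite $\chi$, we say $M$ is \emph{computable} if $u$ is a sequence of fair bits and some machine, given $\alpha$, $V$ and access to $u$, almost surely halts with the value of $V$ in the solution. If the machine uses an oracle $A$, then $M$ is $A$-computable.

Sequential models have a convenient normal form. A \emph{history} is a list $h=(v_1,x_1,\dots,v_i,x_i)$ of natural and actual values, with $i\ge0$. An intervention $\alpha$ is \emph{compatible} with $h$ if, for each $j\le i$, we have $x_j=\alpha(V_j)$ when $V_j\in\alpha$ and $x_j=v_j$ otherwise. A \emph{policy} $q$ gives, after each history $h$, a probability $q(h)$ that the next natural value is $1$. Running $q$ and overriding its values as $\alpha$ directs yields a distribution $P^q_\alpha$ on assignments.

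\begin{lemma}\label{lem:policy}
Sequential SEMs and policies generate the same families $(P_\alpha)_\alpha$.
\end{lemma}
\begin{proof}
Given a sequential $M$, put
\[
Q(h)=\Pr\big[f_{V_j}(x,u)=v_j\text{ for all }j\le i\big].
\]
Let $q(h)$ be the conditional probability that $f_{V_{i+1}}(x,u)=1$ given this event, chosen arbitrarily if $Q(h)=0$. Under any $\alpha$ compatible with $h$, both $M$ and $q$ produce $h$ with probability $Q(h)$.

Conversely, given $q$, let $u_1,u_2,\dots$ be independent and uniform in $[0,1]$. To evaluate $f_{V_i}(x,u)$, compute $v_1,\dots,v_i$ in turn, setting $v_j=1$ iff $u_j<q(v_1,x_1,\dots,v_{j-1},x_{j-1})$, and return $v_i$.
\end{proof}

\subsection{Simulation Models}

\begin{definition}[Simulation]
A \emph{simulation} $\T$ maps an intervention $\alpha$ and a sequence $u$ of fair bits to an assignment $\T(\alpha,u)$ extending $\alpha$, with distribution $P^\T_\alpha$. For finite $\chi$ it is given by a circuit. For infinite $\chi$ it is given by a program that, for every $\alpha$, almost surely writes every variable. It is \emph{monotone} if the value of $V_i$ depends only on $u$ and the restriction of $\alpha$ to $V_1,\dots,V_i$. It is \emph{functional} if $\alpha\subseteq\beta\subseteq\T(\alpha,u)$ implies $\T(\beta,u)=\T(\alpha,u)$.
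\end{definition}

A family of finite simulations is \emph{tractable} if the probabilities $P^\T_\alpha(x_1,\dots,x_i)$ can be computed exactly in polynomial time. A tractable monotone simulation needs no hidden memory. It can be run as a sequence model that computes the distribution of each variable from the values and intervention flags seen so far.

\begin{definition}[Distance]
Writing $d_{\mathrm{TV}}$ for total variation distance, let
\[
\Delta(\T,M)=\sup_\alpha d_{\mathrm{TV}}(P^\T_\alpha,P^M_\alpha).
\]
Let $\Delta(\T)$ be the infimum of $\Delta(\T,M)$ over all SEMs, and $\Dseq(\T)$ the infimum over sequential SEMs. Thus $\Delta(\T)\le\Dseq(\T)$.
\end{definition}

\subsection{Relation to Existing Work}

That a program can react to the fact of an intervention, and so violate the causal axiom of composition, was pointed out by \citet{II2018}. Functionality was introduced to exclude this. The resulting equivalence is Thm.~1 of \citet{II2019}, and its probabilistic version is Thm.~18 of \citet{II2020}. Our monotone simulations satisfy their ordering condition with the time map $t(V_i)=i$.

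In our notation, their conversion is cheap. If $\T$ is monotone and functional, let $f_{V_i}(x,u)$ be the value that $\T$ gives $V_i$ when the earlier variables are fixed at $x_1,\dots,x_{i-1}$. To check this, let $x=\T(\alpha,u)$ and $V_i\notin\alpha$. Adding $x_1,\dots,x_{i-1}$ to $\alpha$ changes nothing by functionality, and then dropping the later part of $\alpha$ leaves $V_i$ unchanged by monotonicity. So $x_i=f_{V_i}(x,u)$. The SEM uses $n$ copies of $\T$ in the finite case and is computable in the infinite case. All the costs found below are therefore costs of restoring functionality.

\section{Hiding a Proof in a Simulation}

We first build sealed envelopes out of interventions (\S\ref{sec:env}). We then describe an interactive proof that uses envelopes (\S\ref{sec:proof}), and combine the two (\S\ref{sec:constr}).

\subsection{Interventions as Oblivious Transfer}\label{sec:env}

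Let $\Pi$ be a finite set of variables, called \emph{probes}. A \emph{random probing} treats each probe independently, leaving it alone with probability $1/2$ and otherwise fixing it at a fair random value. Write $S$ for the set of probes fixed, and $R\subseteq S$ for the set of probes whose actual and natural values differ. The first lemma says that no SEM can learn more about $S$ than is contained in $R$.

Given an SEM, an intervention $\gamma$ outside $\Pi$, and a set $R\subseteq\Pi$, let $x(u,\gamma,R)$ be the solution under $\gamma$ after $f_V$ is replaced by $1+f_V$ for each $V\in R$.

\begin{lemma}\label{lem:probe}
For fixed $u,\gamma,S$, the map $R\mapsto x(u,\gamma,R)|_S$ is a bijection from the subsets of $S$ to $\{0,1\}^S$. Moreover $x(u,\gamma,R)$ is the solution of the original model under $\gamma\cup x(u,\gamma,R)|_S$.

Consequently a random probing, together with its solution, can be generated as follows. Independently of $u$, put each probe in $R$ with probability $1/4$. The solution is $x(u,\gamma,R)$. Then form $S$ by adding to $R$ each other probe independently with probability $1/3$.
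\end{lemma}
\begin{proof}
For $R\subseteq S$, the assignment $x(u,\gamma,R)$ satisfies the original equations outside $S$ and the domain of $\gamma$, so it is the stated solution. Hence its restriction to $S$ determines it, and therefore determines $R$. The map is injective, and bijective by counting. Choosing uniform values on $S$ thus amounts to choosing a uniform $R\subseteq S$. The last description samples the same pair $(R,S)$ in the other order.
\end{proof}

A model can therefore exhibit about half of $S$, but has to guess at the rest. We turn this into a commitment using a code and a random parity, in the manner of commitments over noisy channels \citep{Crepeau}.

Let $m$ be a large power of $2$ and put $d=\lfloor m/(64\log_2m)\rfloor$. Identify a block of $m$ probes with the field $\mathbb F_m$, and its subsets with vectors over $\mathbb F_2$. Put
\[
HW=\Big(\sum_{a\in W}a^i\Big)_{0\le i<d},\qquad \langle G,W\rangle=|G\cap W|\bmod2,
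\]
where $0^0=1$. The map $H$ is $\mathbb F_2$-linear of rank at most $m/64$. Since Vandermonde matrices are nonsingular, distinct sets with the same image under $H$ differ in more than $d$ places.

\begin{definition}[Envelope]
To make an envelope from a subset $R$ of the block, choose independent uniform subsets $D,G$ of the block and publish the \emph{header} $(D,G,R\cap D,\sigma)$, where $\sigma=HR$. The \emph{mask} is $\langle G,R\rangle$. To enclose a bit $b$, publish the \emph{seal} $c=b+\langle G,R\rangle$. To open the envelope, publish $(b,R)$.

A header is \emph{live} if $|R\cap D|\ge m/16$. It is \emph{leaky} for a set $S$ if it is live but no $F\subseteq S\setminus D$ has $HF=0$ and $\langle G,F\rangle=1$. An opening $(b,W)$ is \emph{valid} for $S$ if
\[
W\subseteq S,\qquad |W|\ge m/4-d/8,\qquad HW=\sigma,\qquad b=c+\langle G,W\rangle .
\]
\end{definition}

An arbitrary SEM need not follow these instructions, so we define a content for any header and seal, relative to $R$. At most one set $W$ has $HW=\sigma$ and $|W\triangle R|\le d/2$. The \emph{content} is $c+\langle G,W\rangle$ if there is such a $W$, and $0$ otherwise.

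\begin{lemma}\label{lem:env}
For all sufficiently large $m$, the following hold with $\eta=2^{-\sqrt m}$.
\begin{enumerate}
\item[(a)] Let $S$ be any subset of the block and $R$ a uniform subset of $S$. The header is leaky with probability at most $\eta$. Given a live header that is not leaky, the mask is a fair bit.
\item[(b)] Under random probing, an envelope made as instructed has a live header and a valid opening, except with probability at most $\eta$.
\item[(c)] Under random probing, let a header, seal and opening be chosen in any way that is conditionally independent of $S$ given $R$. The probability that the opening is valid but its bit differs from the content is at most $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $|S|<m/16$, the header is never live. Otherwise consider the space of sets $F\subseteq S\setminus D$ with $HF=0$. Its dimension is at least $|S\setminus D|-m/64$. So $G$ is orthogonal to it with probability at most
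\[
\E\,2^{m/64-|S\setminus D|}=2^{m/64}(3/4)^{|S|}\le(81/128)^{m/64}\le\eta .
\]
Given the header, $R$ is uniform among the subsets of $S$ that fit it. If $F$ witnesses that a live header is not leaky, then $R\mapsto R\triangle F$ permutes these subsets and flips the mask.

(b) The sizes $|R\cap D|$ and $|R|$ are binomial with means $m/8$ and $m/4$. By Hoeffding's inequality the failure probability is at most $\exp(-m/128)+\exp(-d^2/(32m))$. This is at most $\eta$ for large $m$, since $d^2/m$ has order $m/\log^2m$.

(c) Except with probability $\exp(-d^2/(32m))$ we have $|R|\le m/4+d/8$. In that case a valid opening $(b,W)$ with $|W\setminus R|\le d/8$ satisfies
\[
|W\triangle R|=2|W\setminus R|+|R|-|W|\le d/2,
\]
so $b$ is the content. If instead $|W\setminus R|>d/8$, then $W\subseteq S$ has conditional probability at most $3^{-d/8}$. The two error terms sum to at most $\eta$ for large $m$.
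\end{proof}

Part (a) holds for every $S$. This is needed because a simulation must be accurate under every intervention, including those designed to expose the mask.

\subsection{A Proof in Envelopes}\label{sec:proof}

For the moment suppose that envelopes are ideal: their contents are hidden and cannot be changed. An \emph{envelope protocol} follows a fixed schedule of steps. At each step the prover seals a bit, a public coin is tossed, an envelope is opened, or the prover announces a bit. Which envelope is opened is determined by the earlier coins, and none is opened twice. The prover's choices may depend on earlier coins only. A run \emph{passes} if the coins, opened bits and announcements satisfy certain checks.

Interactive proofs can be made zero-knowledge with envelopes \citep{IY,BenOr}. We need a particular form of this fact, and give a proof using the three-share technique of \citet{IKOS} and \citet{ZKBoo}. Write $L(z)$ for the bit indicating whether $z\in L$.

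\begin{lemma}\label{lem:protocol}
Let $L\in\PSPACE$. For each string $z$ and each $N\ge1$ there is an envelope protocol whose schedule and checks are computable in time polynomial in $|z|$ and $N$, and whose schedule depends only on these two numbers. Its last coin is called $X$, and its only announcement, made after $X$, is called $Y$. It has the following properties.
\begin{enumerate}
\item[(a)] For any bits $y_0,y_1$ with $y_0+y_1=L(z)$, some randomized prover always passes and announces $Y=y_X$. For every coin sequence, its opened bits can be generated in order, with exactly the right distribution, by a polynomial-time rule that is given $Y$ only when it is announced and is not given $(y_0,y_1)$. Under this rule each opened bit is either a fresh fair bit or is determined by $z$ and the visible past.
\item[(b)] Fix any deterministic prover. Toss all coins except $X$, and finish the protocol with both $X=0$ and $X=1$, obtaining announcements $Y_0,Y_1$. The probability that both runs pass and $Y_0+Y_1\ne L(z)$ is at most $(7/8)^N$.
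\end{enumerate}
\end{lemma}
\begin{proof}
Every language in $\PSPACE$ has a public-coin interactive proof with perfect completeness and soundness error $1/2$ \citep{Shamir,Furer}. Apply this to $\{(z,a):a=L(z)\}$. After padding, the prover's bits $p_1,\dots,p_r$ alternate with coins $\kappa_1,\dots,\kappa_r$, and a polynomial-time predicate of $(z,a,p,\kappa)$ decides acceptance. If $a=L(z)$, some strategy is accepted for every $\kappa$. Otherwise every strategy is accepted with probability at most $1/2$.

Write this predicate, with $a=y_0+y_1$, as a NAND circuit with input wires for $z,y_0,y_1,p,\kappa$. An accepting computation is a solution to a system of equations over $\mathbb F_2$ of the form
\begin{equation}\label{eq:gate}
\lambda w_1w_2+w_3=\tau ,
\end{equation}
where $w_1,w_2,w_3$ are wires and $\lambda,\tau$ are public bits. Each gate gives an equation with $\lambda=\tau=1$. Equations with $\lambda=0$ fix the wires for $z$, for $\kappa$, and for the output.

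To \emph{share} a wire $w$, the prover seals three bits $w^0,w^1,w^2$, uniform subject to having sum $w$. Superscripts are read modulo $3$. The protocol has $N$ rounds, with fresh randomness in each. A round has three parts.
\begin{enumerate}
\item The prover shares $y_0$ and $y_1$. For $i=1,\dots,r$, it shares $p_i$ and then $\kappa_i$ is tossed.
\item The prover shares the remaining wires. For each equation \eqref{eq:gate}, it seals three fresh fair bits $\rho^0,\rho^1,\rho^2$ and the three bits
\begin{equation}\label{eq:s}
s^e=\lambda\big(w_1^ew_2^e+w_1^ew_2^{e+1}+w_1^{e+1}w_2^e\big)+w_3^e+\rho^e+\rho^{e+1}.
\end{equation}
\item Two coins give a number in $\{0,1,2,3\}$, whose residue modulo $3$ is $e$. The shares $w^e,w^{e+1}$ of every wire are opened. Then for each equation $\rho^e,\rho^{e+1},s^e,s^{e+1},s^{e+2}$ are opened, in this order. The checks are \eqref{eq:s} for this $e$, and $s^0+s^1+s^2=\tau$.
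\end{enumerate}
After the last round, $X$ is tossed and the prover announces $Y$. In every round the remaining share of $y_X$ is opened, and the three shares are checked to sum to $Y$.

(a) The prover uses the same $y_0,y_1$ in all rounds and follows a strategy that is always accepted. Summing \eqref{eq:s} over $e$ gives $\lambda w_1w_2+w_3$, so all checks hold. Fix the coins. In each round the opened shares and the bits $\rho^e,\rho^{e+1}$ are independent and fair. So is each $s^{e+1}$, because it has its own unopened summand $\rho^{e+2}$. The checks determine $s^e$ and $s^{e+2}$. They also determine the shares opened at the end, once $Y$ is known. This is the required rule.

(b) In each round, define the value of a wire as the sum of its sealed shares. Call the round \emph{false} if its values satisfy $y_0+y_1\ne L(z)$. Whether a round is false is settled before its coins are tossed. In a false round the predicate rejects with conditional probability at least $1/2$, and then some equation \eqref{eq:gate} is violated. For that equation, either the sum check fails or \eqref{eq:s} fails for some $e$. Each $e$ is chosen with probability at least $1/4$. So, given the past, a round is false and passes with probability at most $7/8$.

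If both endings pass, then $y_0=Y_0$ and $y_1=Y_1$ in every round. If also $Y_0+Y_1\ne L(z)$, all $N$ rounds are false and pass.
\end{proof}

\subsection{The Construction}\label{sec:constr}

\begin{theorem}\label{thm:hide}
Let $L\in\PSPACE$. From $z\in\{0,1\}^k$ one can construct in polynomial time two tractable monotone simulations $\T_z,\T'_z$ and a sampler for a random intervention $\alpha^*$. The list of variables depends only on $k$, and includes two variables $X,Y$ that $\alpha^*$ leaves alone. The following hold.
\begin{enumerate}
\item[(a)] $\Dseq(\T_z)\le2^{-k}$.
\item[(b)] Let $M$ be any SEM on these variables. Draw $u$ and $\alpha^*$ independently, and let $Y_a$ be the value of $Y$ under $\alpha^*\cup\{X=a\}$. Then
\[
\Pr[Y_0+Y_1\ne L(z)]\le2\Delta(\T_z,M)+2^{-k}.
\]
\item[(c)] If $z\in L$ then $\Dseq(\T'_z)\le2^{-k}$. If $z\notin L$ then $\Delta(\T'_z)\ge\frac12-2^{-k}$.
\end{enumerate}
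\end{theorem}
\begin{proof}
Take the protocol of Lem.~\ref{lem:protocol} with $N=6(k+1)$, and let $J$ be its number of envelopes. Choose $m$ polynomial in $k$ and large enough that Lem.~\ref{lem:env} applies and
\begin{equation}\label{eq:params}
10J\eta+(7/8)^N\le2^{-k}.
\end{equation}

\emph{The variables.} The list begins with $J$ blocks of $m$ probes, one for each envelope. Next come variables for the $J$ headers. The rest follows the schedule, with one variable for each seal, one for each coin, $m+1$ for each opening, and one for $Y$. Variables other than probes and coins are called \emph{messages}.

We define a sequential SEM $M_z$ alongside $\T_z$. Each generates a \emph{stream} of bits, one for each message variable, and both use these rules for natural values:
\begin{itemize}
\item The natural value of a probe is a fresh fair bit.
\item The natural value of a coin is the sum of the values of all variables listed before it.
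\item The natural value of a message is its stream bit, unless some earlier message has a value different from its own stream bit. In that case it is $0$.
\end{itemize}
Only the streams differ.

In $M_z$, let $R_j$ be the set of probes in block $j$ whose actual and natural values differ. Later mechanisms can compute it, since the natural values are part of $u$. The stream begins with headers made from $R_1,\dots,R_J$. If some header is not live, it continues with zeros. Otherwise the model draws a fair bit $y_0$, puts $y_1=y_0+L(z)$, and acts as the prover of Lem.~\ref{lem:protocol}(a). It reads the coins from the coin variables, and seals and opens envelopes as instructed.

The simulation $\T_z$ records the set $S_j$ of probes in block $j$ that are intervened on. It makes each header from a uniform subset of $S_j$. If some header is leaky or not live, its stream continues with zeros. Otherwise it emits fresh fair bits for all the seals and for $Y$, and generates the opened bits by the rule of Lem.~\ref{lem:protocol}(a). To open envelope $j$, with seal $c$, to the bit $b$, it emits $b$ and a uniform member of
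\begin{equation}\label{eq:affine}
\{W\subseteq S_j:\ W\text{ fits header }j\text{ and }\langle G,W\rangle=b+c\}.
\end{equation}
Here $W$ fits a header if $W\cap D$ and $HW$ have the published values. This affine space is nonempty because the header is live and not leaky. Testing for leaks and sampling from \eqref{eq:affine} take polynomial time by Gaussian elimination.

The simulation $\T'_z$ is the same, except that it uses the value of $X$ in place of the fair bit for $Y$. Both simulations are monotone.

\emph{Tractability.} Given the $S_j$, the earlier coins and the earlier stream bits, each stream bit of either simulation is fair or is determined. We can compute which in polynomial time, along with its value in the second case. For the pairs $(R\cap D,\sigma)$ and the sets $W$, this holds because they are uniform on known affine spaces. To compute the probability of $x_1,\dots,x_i$ under $\alpha$, split into cases according to the first message at which $x$ differs from the stream, if there is one. There are at most $i+1$ cases. In each, the stream is known up to that message and is irrelevant afterwards. So the probability of the case is a product of known factors $0$, $1/2$ or $1$.

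\emph{Proof of (a).} Fix any intervention $\alpha$. In $M_z$ the $R_j$ are independent uniform subsets of the $S_j$, independent of the actual values of the probes. So the probes and headers have the same joint distribution in $M_z$ and $\T_z$. By Lem.~\ref{lem:env}(a), some header is leaky with probability at most $J\eta$. Condition on probes and headers with no leak. If some header is not live, both streams continue with zeros, so suppose all are live.

The masks in $M_z$ are then independent fair bits, independent of the prover's randomness. Given the masks, the $R_j$ are independent and uniform among the subsets of $S_j$ with the right header and mask. Hold a sequence of coins fixed. The seals are fair bits independent of all the prover's choices. The announcement $y_X$ is fair, and the opened bits follow the rule of Lem.~\ref{lem:protocol}(a). Given all of these, the opened sets $R_j$ are independent and uniform on the spaces \eqref{eq:affine}. Thus the two streams have the same distribution for every fixed coin sequence.

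In an actual run, each coin is determined by $\alpha$, the probes and the earlier stream, and no stream bit depends on a later coin. So the probability of a stream equals its probability under the fixed coin sequence that it determines. The streams therefore have the same distribution in actual runs as well. Since $\alpha$, the probes and the stream determine the solution,
\begin{equation}\label{eq:close}
\Delta(\T_z,M_z)\le J\eta .
\end{equation}
This proves (a). If $z\in L$, the same argument compares $\T'_z$ with the variant of $M_z$ that takes $(y_0,y_1)=(0,1)$. This proves the first half of (c).

\emph{Every nearby SEM is a prover.} Let $M$ be an SEM at distance less than $1/2$ from $\T_z$ or from $\T'_z$. We first claim that its time map satisfies
\begin{equation}\label{eq:order}
t(V)<t(C)\quad\text{whenever $V$ is listed before a coin $C$.}
\end{equation}
Take two interventions that fix all variables except $C$ and differ only at $V$. In the simulation they give $C$ opposite values with certainty. In $M$ each gives $C$ the corresponding value with probability above $1/2$. So for some $u$ the function $f_C$ depends on $V$, which proves \eqref{eq:order}.

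Let $\alpha^*$ consist of a random probing of all the probes, together with independent fair values for all coins except $X$. Let $x^a$ be the solution under $\alpha^*\cup\{X=a\}$. Say that $x^a$ is \emph{accepted} if all its openings are valid for the sets $S_j$, and its coins, opened bits and announcement pass the checks.

Generate this experiment as in Lem.~\ref{lem:probe}, with $\gamma$ the intervention on the coins. By \eqref{eq:order} the probes precede $X$ in $M$, so the bijection in that lemma is the same for $a=0$ and $a=1$. Both solutions are therefore functions of $u$, the coins and a single set $R$. These three are mutually independent, and $S$ is drawn afterwards from $R$.

Fix $(u,R)$. By \eqref{eq:order}, no message depends on a coin listed after it. Hence the content of each envelope depends only on the coins before its seal. These contents, with the value of $Y$, form a deterministic prover for the ideal protocol. By Lem.~\ref{lem:env}(c), the overall probability that some valid opening in $x^0$ or $x^1$ disagrees with its content is at most $2J\eta$. Lem.~\ref{lem:protocol}(b), averaged over $(u,R)$, now gives
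\begin{equation}\label{eq:sound}
\Pr\big[x^0,x^1\text{ are accepted and }Y_0+Y_1\ne L(z)\big]\le2J\eta+(7/8)^N .
\end{equation}

\emph{Proof of (b).} We may assume $\varepsilon=\Delta(\T_z,M)<1/2$. For each $a$, the solution of $M_z$ is rejected with probability at most $J\eta$, by Lem.~\ref{lem:env}(b). Acceptance depends only on the intervention and the solution. By \eqref{eq:close}, the rejection probability is then at most $2J\eta$ for $\T_z$, and at most $\varepsilon+2J\eta$ for $M$. Adding this for $a=0,1$ to \eqref{eq:sound} gives
\[
\Pr[Y_0+Y_1\ne L(z)]\le2\varepsilon+6J\eta+(7/8)^N\le2\varepsilon+2^{-k}.
\]

\emph{Proof of the rest of (c).} Under an intervention that fixes $X$, the simulation $\T'_z$ is $\T_z$ conditioned on one fair bit. So it is rejected with probability at most $4J\eta$. When it is accepted it has $Y=X$, since a stream that continues with zeros has invalid openings. Suppose $z\notin L$ and $\varepsilon=\Delta(\T'_z,M)<1/2$. With probability at least $1-2\varepsilon-8J\eta$, both solutions of $M$ are accepted and $(Y_0,Y_1)=(0,1)$. By \eqref{eq:sound} and \eqref{eq:params}, $1-2\varepsilon\le2^{-k}$.
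\end{proof}

In any SEM close to $\T_z$, the treatment $X$ changes the outcome $Y$ for most units in the experiment $\alpha^*$ if $z\in L$, and for few otherwise. Structural equations expose this fact, because they can be run twice with the same $u$. The simulation predicts every experiment without computing it.

\section{The Cost of an Explicit Model}

\subsection{Polynomial Space Suffices}

Fitting a policy to a finite simulation is an optimization problem with exponentially many parameters. It can nevertheless be solved approximately in polynomially many rounds of updates, which gives a space bound.

\begin{theorem}\label{thm:upper}
For every finite simulation $\T$ of size $s$ and every $\varepsilon\in(0,1]$ there is an SEM $M$ with
\[
\Delta(\T,M)\le\Delta(\T)+\varepsilon
\]
that uses $\mathrm{poly}(s/\varepsilon)$ random bits. A single algorithm, given $\T$ and $\lceil1/\varepsilon\rceil$, computes its time map and evaluates its functions $f_V(x,u)$ in space $\mathrm{poly}(s/\varepsilon)$.
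\end{theorem}
\begin{proof}
Every SEM can be regarded as sequential after reordering the variables. We construct a model within $\Dseq(\T)+\varepsilon$, without assuming that $\T$ is monotone. It then suffices to try all orderings and keep the best model, since $\Delta(\T,M)$ can be computed in polynomial space by enumeration.

Write $\Delta_\alpha(q)=d_{\mathrm{TV}}(P^q_\alpha,P^\T_\alpha)$ and $\Delta^*=\Dseq(\T)$. By Lem.~\ref{lem:policy} and compactness, some policy $q^*$ has $\Delta_\alpha(q^*)\le\Delta^*$ for all $\alpha$. Let $\theta$ be the largest power of $1/2$ not exceeding $1/(5n\lceil1/\varepsilon\rceil)$, and put $K=\theta^{-2}$.

\emph{Fitting on average.} Let $\mu$ be a distribution on interventions with full support. Start with the policy $q_1\equiv1/2$. Given $q_r$, define the loss $\ell_r(\alpha,x)$ to be $1$ if $P^{q_r}_\alpha(x)>P^\T_\alpha(x)$, and $0$ otherwise. Let $\Lambda_r(h,v)$ be the expected loss when $\alpha$ is drawn from $\mu$ conditioned on compatibility with $h$, the next natural value after $h$ is $v$, and $q_r$ is followed from then on. Under any policy that can produce $h$, this is the conditional distribution of $\alpha$ given $h$, since all compatible interventions give $h$ the same probability.

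Put $\Gamma_r(h)=\Lambda_r(h,1)-\Lambda_r(h,0)\in[-1,1]$, and round it toward zero to a multiple $\widetilde\Gamma_r(h)$ of $\theta$. Let $q_{r+1}(h)$ be the point of $[0,1]$ nearest to $q_r(h)-\theta\widetilde\Gamma_r(h)$. At each history,
\[
(q_{r+1}-q^*)^2\le(q_r-q^*)^2-2\theta\widetilde\Gamma_r\,(q_r-q^*)+\theta^2 .
\]
Summing over $r\le K$ and allowing for the rounding gives
\begin{equation}\label{eq:regret}
\frac1K\sum_{r\le K}\Gamma_r(h)\big(q_r(h)-q^*(h)\big)\le2\theta .
\end{equation}

Write $\E_q$ for expectation with $\alpha\sim\mu$ and $x\sim P^q_\alpha$, and similarly $\E_\T$. Replace $q_r$ by $q^*$ one variable at a time, beginning with $V_1$. The differences telescope to
\[
\E_{q_r}\ell_r-\E_{q^*}\ell_r=\sum_{i=0}^{n-1}\E\Big[\Gamma_r(h_i)\big(q_r(h_i)-q^*(h_i)\big)\Big],
\]
where $h_i$ is the history of the first $i$ variables under $\mu$ and $q^*$. Its distribution does not depend on $r$. By \eqref{eq:regret}, the average of the left side over $r$ is therefore at most $2n\theta$. By the choice of $\ell_r$,
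\[
\E_{q_r}\ell_r-\E_\T\ell_r=\E_{\alpha\sim\mu}\Delta_\alpha(q_r),\qquad
\E_{q^*}\ell_r-\E_\T\ell_r\le\Delta^* .
\]
So the best of $q_1,\dots,q_K$, which we call $q[\mu]$, satisfies
\begin{equation}\label{eq:avg}
\E_{\alpha\sim\mu}\Delta_\alpha(q[\mu])\le\Delta^*+2n\theta .
\end{equation}

\emph{Fitting every intervention.} Give each of the $3^n$ interventions weight $1$. For $r=1,\dots,K$, let $\mu_r$ be proportional to the current weights, and then multiply the weight of each $\alpha$ by $1+\theta\Delta_\alpha(q[\mu_r])$. By \eqref{eq:avg}, the final total weight is at most $3^n\exp(K\theta(\Delta^*+2n\theta))$. Since $\ln(1+y)\ge y-y^2$ for $y\ge0$, the final weight of $\alpha$ is at least $\exp(\theta\sum_r\Delta_\alpha(q[\mu_r])-K\theta^2)$. Comparing these bounds, for every $\alpha$ we get
\[
\frac1K\sum_{r\le K}\Delta_\alpha(q[\mu_r])\le\Delta^*+(2n+1+n\ln3)\,\theta\le\Delta^*+\varepsilon .
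\]
Let $M$ choose $r$ uniformly and implement $q[\mu_r]$ as in Lem.~\ref{lem:policy}. By convexity of total variation, $\Delta(\T,M)\le\Delta^*+\varepsilon$. All policy values are multiples of $1/K$, so $(n+1)\log_2K$ random bits suffice.

\emph{Space.} The construction defines $O(K^2)$ successive tables of policies and weights. Every entry is a dyadic rational with polynomially many bits. Each entry can be computed exactly in polynomial space from entries of earlier tables, by enumerating interventions, histories and random strings for $\T$. We store no table, and recompute entries whenever they are needed. The recursion has depth $O(K^2)$ and uses polynomial space at each level.
\end{proof}

\subsection{Complexity}

We can now say exactly when efficient implicit and explicit models are equivalent.

\begin{theorem}\label{thm:equiv}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\PSPACE\subseteq\Ppoly$.
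\item[(ii)] There is a polynomial $p$ such that, for every finite simulation $\T$ of size $s$ and every $\varepsilon\in(0,1]$, some SEM $M$ of size at most $p(s/\varepsilon)$ has $\Delta(\T,M)\le\Delta(\T)+\varepsilon$.
\item[(iii)] For every family of tractable monotone simulations $\T_k$, constructible in time polynomial in $k$ and with $\Dseq(\T_k)\le2^{-k}$, there are SEMs $M_k$ of size polynomial in $k$ such that $\Delta(\T_k,M_k)\le1/8$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), the algorithm of Thm.~\ref{thm:upper}, with $\lceil1/\varepsilon\rceil$ written in unary, has polynomial-size circuits. Fixing all inputs except $x$ and $u$, once for each variable $V$, gives (ii). Clearly (ii) implies (iii).

Assume (iii) and let $L\in\PSPACE$. Define $\T_k$ to begin with $k$ new variables of natural value $0$, read their actual values as a string $z$, and continue as the simulation $\T_z$ of Thm.~\ref{thm:hide}. It is tractable and monotone. It is within $2^{-k}$ of the sequential SEM that reads $z$ in the same way and continues as $M_z$. Take $M_k$ from (iii). Substituting any $z$ for the new variables in its equations leaves an SEM within $1/8$ of $\T_z$.

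On input $z$, sample $u$ and $\alpha^*$, solve these equations for both values of $X$, and output $Y_0+Y_1$. This is a randomized circuit of polynomial size. By Thm.~\ref{thm:hide}(b), it errs with probability at most $1/4+2^{-k}$ on every input. Take a majority over enough repetitions to bring the error below $2^{-k}$. Some fixed choice of random bits then works for all $2^k$ inputs \citep{Adleman}, so $L\in\Ppoly$.
\end{proof}

The obstacle thus concerns the existence of a small model, and not merely the search for it. Unless $\PSPACE\subseteq\Ppoly$, no class of recursive models with polynomial-size mechanisms can fit all these simulations, however it is trained.

\begin{theorem}\label{thm:recog}
Fix rationals $0<a<b<1/2$. Given a finite simulation $\T$, it is $\PSPACE$-complete to distinguish $\Delta(\T)\le a$ from $\Delta(\T)\ge b$. Hardness holds for a tractable monotone family.
\end{theorem}
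\begin{proof}
For membership, apply Thm.~\ref{thm:upper} with $\varepsilon=(b-a)/2$, compute $\Delta(\T,M)$, and compare it with $b$. For hardness, use the map $z\mapsto\T'_z$ of Thm.~\ref{thm:hide}(c), treating the finitely many short inputs separately.
\end{proof}

\subsection{The Open Universe}

With infinitely many variables, an envelope can stay sealed for an unbounded time. A model must then commit to the output of a computation before it is known whether that computation halts.

Let $\varphi_e$ be the $e$th partial computable function. An oracle $A$ has \emph{PA degree} if it computes a complete consistent extension of Peano arithmetic. We use two standard characterizations \citep{JS,Jockusch}. First, $A$ has PA degree iff it computes a member of every nonempty $\Pi^0_1$ class, that is, of every nonempty effectively closed subset of $\{0,1\}^{\mathbb N}$. Second, $A$ has PA degree iff it computes a total function $g$ of finite range such that $g(e)\ne\varphi_e(e)$ whenever the latter is defined. In particular, no computable oracle has PA degree.

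\begin{theorem}\label{thm:open}
Let $\chi$ be infinite.
\begin{enumerate}
\item[(a)] If $A$ has PA degree, then for every simulation $\T$ and every $\varepsilon>0$ there is an $A$-computable sequential SEM $M$ with $\Delta(\T,M)\le\Dseq(\T)+\varepsilon$.
\item[(b)] For every $\delta>0$ there is a monotone simulation $\T$ with $\Dseq(\T)\le\delta$ and the following property. If $A$ does not have PA degree, then $\Delta(\T,M)=1$ for every $A$-computable SEM $M$, whatever its time map.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose a rational $r$ with $\Dseq(\T)<r\le\Dseq(\T)+\varepsilon$. Code a policy by interleaving the binary expansions of its values. For each $\alpha$ and $i$, the total variation distance between the marginals of $P^q_\alpha$ and $P^\T_\alpha$ on $V_1,\dots,V_i$ is uniformly computable from the code. Here we use that $\T$ almost surely writes these variables, so its probabilities can be approximated by enumerating finite runs. The codes for which all these distances are at most $r$ thus form a $\Pi^0_1$ class. It is nonempty by Lem.~\ref{lem:policy}, so $A$ computes a member $q$.

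The SEM built from $q$ in Lem.~\ref{lem:policy} is $A$-computable, since each comparison of $u_j$ with a value of $q$ almost surely terminates. Total variation on infinite sequences is the supremum of total variation on their prefixes. Hence $\Delta(\T,M)\le r$.

(b) For each $e\ge1$, \emph{stage} $e$ has $e$ envelopes with block size $m_e$. Choose these sizes computably, large enough for Lem.~\ref{lem:env}, and so that $\eta_e=2^{-\sqrt{m_e}}$ satisfies $\sum_ee\eta_e\le\delta$. List the variables in finite segments. Segment $s$ contains the probes, headers and seals of stage $s$, followed by slots for opening all the envelopes of stages $1,\dots,s$.

If $\varphi_e(e)$ is defined, let $\omega_e$ be its lowest $e$ binary digits, least significant first, and let $s(e)$ be $e$ plus the running time. The envelopes of stage $e$ are to be opened in segment $s(e)$. If $\varphi_e(e)$ is undefined, put $\omega_e=0^e$, and they are never opened. Probes have fair natural values, and unused slots have natural value $0$.

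Let $M^*$ be the sequential SEM that, at stage $e$, makes headers from the discrepancies between the actual and natural values of the probes. If all $e$ headers are live, it seals $\omega_e$ and opens the envelopes at the appointed time. Otherwise it emits zeros for the rest of that stage. These emitted bits are the natural values of the corresponding variables. No mechanism reads the actual value of any variable other than a probe.

The simulation $\T$ makes headers from uniform subsets of the sets of intervened probes. If some header of stage $e$ is leaky or not live, it emits zeros for the rest of that stage. Otherwise it emits fair seals. In each segment $s\ge e$ it runs $\varphi_e(e)$ for $s-e$ steps. On finding that $s=s(e)$, it opens the envelopes to $\omega_e$ by sampling from \eqref{eq:affine}. This is a monotone program.

Under any intervention, the stages are independent in both $M^*$ and $\T$. Within a stage, the probes and headers have the same distribution in both. Given live headers with no leak, Lem.~\ref{lem:env}(a) shows that the seals of $M^*$ are fair and its opened sets are uniform on \eqref{eq:affine}. So the distributions of stage $e$ differ by at most $e\eta_e$, and $\Delta(\T,M^*)\le\delta$.

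Now let $M$ be $A$-computable with $\Delta(\T,M)\le1-\zeta$ for some $\zeta>0$. We show that $A$ has PA degree. Fix $\ell$ with $2^{1-\ell}<\zeta/2$. For $e\ge\ell$, run $M$ under a random probing $\alpha$ of the probes of stage $e$. Let $\xi_e\in\{0,1\}^\ell$ list the contents of the first $\ell$ envelopes of that stage.

The natural value of a probe is its value when that probe alone is removed from $\alpha$. So the set $R$, and hence $\xi_e$, can almost surely be computed from $A$, $u$ and $\alpha$. The distribution of $\xi_e$ can therefore be approximated using $A$, uniformly in $e$. Some string has probability at most $2^{-\ell}$, so $A$ computes a string $g(e)\in\{0,1\}^\ell$ with
\[
\Pr[\xi_e=g(e)]\le2^{1-\ell}.
\]

Suppose that $\varphi_e(e)$ is defined and that $\omega_e$ begins with $g(e)$. Consider the event that the openings of stage $e$ in segment $s(e)$ are all valid and spell $\omega_e$. By Lem.~\ref{lem:env}(b) and the comparison with $M^*$, it has probability at least $1-2e\eta_e$ under $\T$. By Lems.~\ref{lem:probe} and \ref{lem:env}(c), it has probability at most $2^{1-\ell}+e\eta_e$ under $M$. Hence $\zeta\le2^{1-\ell}+3e\eta_e$, which is false for all large $e$.

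Read $g(e)$ as a number below $2^\ell$, least significant digit first. We have shown that $g(e)\ne\varphi_e(e)$ for all large $e$. After defining or correcting finitely many values, this holds for all $e$. So $A$ has PA degree.
\end{proof}

\subsection{Relation to Existing Work}\label{sec:related2}

\citet{TKP} characterize the families of interventional distributions that arise exactly from finite recursive models, using inclusion--exclusion inequalities. That device explains the role of the error in our lower bounds. Suppose $\Delta(\T,M)=0$ for a sequential $M$. For a history $h$ of length $i$, put $I_h=\{j\le i:v_j=x_j\}$, and let $\alpha_I$ fix $V_j$ at $x_j$ for the indices $j\le i$ outside $I$. Then $P^\T_{\alpha_I}(x_1,\dots,x_i)$ is the probability that $f_{V_j}(x,u)=x_j$ for all $j\in I$. So the quantity $Q$ of Lem.~\ref{lem:policy} satisfies
\[
Q(h)=\sum_{I_h\subseteq I\subseteq\{1,\dots,i\}}(-1)^{|I\setminus I_h|}\,P^\T_{\alpha_I}(x_1,\dots,x_i).
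\]
On histories that can occur, the policy is a ratio of two such sums. It is thus computable in the infinite case, and computable in polynomial time with a $\#\mathsf P$ oracle in the finite case. Hence one cannot take $\delta=0$ in Thm.~\ref{thm:open}(b), the infimum being attained by compactness. Nor can one remove the error in Thm.~\ref{thm:hide}(a), unless $\PSPACE=\mathsf{BPP}^{\#\mathsf P}$.

Much work on the complexity of causal reasoning concerns satisfiability. \citet{Mosse} show that several causal languages are no harder than their probabilistic counterparts. \citet{Dorfler} show that a linear interventional language with a summation operator is $\PSPACE$-complete, and \citet{Blaser} use interventions to enforce a causal order, as we do in \eqref{eq:order}. In those problems the input is a formula, and the interventional distributions have to be found. In ours they are all given, and can be sampled and evaluated in polynomial time.

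\citet{Emadi} measures how much information about counterfactuals is missing from the interventional distributions. Our lower bounds apply to every model near those distributions, so they do not come from missing information. They also show that the expressiveness of neural causal models \citep{Xia} cannot come with a size bound polynomial in that of a simulation, unless $\PSPACE\subseteq\Ppoly$. A recent preprint \citep{CausalDistance} uses public-coin protocols and additive shares to prove $\PSPACE$-completeness of a different quantity, a distance between two randomized computations whose tapes are matched in time.

The proof of Thm.~\ref{thm:upper} combines online gradient descent \citep{Zinkevich}, run separately at each history in the manner of \citet{EKM}, with multiplicative weights \citep{FS}. Deriving polynomial-space bounds for games from a small number of such updates is an established method; see \citet{GW}.

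\section{Conclusion}

A monotone, functional simulation yields structural equations almost for free. We have determined the cost when a simulation is only known to approximate the interventional distributions of a recursive model. It is polynomial space over finitely many variables and, for sequential models, a PA degree over infinitely many. In both settings the lower bound comes from one difference between the two representations: a simulation is told where the interventions are, while a mechanism has to infer this from the values it sees.

Several questions remain. Our models have a fixed time map, and the finite lower bound uses this through \eqref{eq:order}. We have not treated models whose order varies with the context, or models with feedback. For finite simulations that agree exactly with a sequential SEM we have the $\#\mathsf P$ upper bound, but no matching lower bound. Finally, the hard simulations are artificial and rely on extensive hidden confounding. It would be useful to know which restrictions on confounding make it feasible to turn an accurate simulation into an explicit causal model.

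\end{document}
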